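# Convergent sequences of constraints and the basic constraint qualification in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic constraint qualification (BCQ) need not pass from the finite subsystems of a convex inequality system to the whole system. Li and Ng proved that it does for continuous families with a compact metric index set, a base set of finite dimension $l$, and a Slater condition on every $l$ constraints. We show that the Slater condition can be deleted, and finite dimensionality greatly weakened, if each test subsystem is allowed to contain one convergent sequence of indices and its limit. Our theorem applies to Borel families with a compact metric index set, provided that the base set is separable and the solution set contains a ball of finite codimension relative to it. It also applies to upper semicontinuous families with a Slater point in an arbitrary Banach space. For finite dimensional base sets we obtain a necessary and sufficient condition for the BCQ, and we show that in the theorem of Li and Ng strict feasibility is needed only at accumulation points of the index set.

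**Key words.** convex inequality system, basic constraint qualification, Slater condition, strong CHIP, PLV property, Lagrange multiplier

**AMS subject classifications.** Primary, 90C34; Secondary, 90C25, 90C46, 52A07

## 1. Introduction

Let $C$ be a closed convex subset of a real Banach space $X$, and let $g_i:X\to\mathbb R\cup\{+\infty\}$ be proper lower semicontinuous convex functions indexed by a nonempty set $I$. Denote by $K$ the solution set of

$$
x\in C,\qquad g_i(x)\le 0\quad (i\in I). \tag{1.1}
$$

The basic constraint qualification (BCQ) at $x\in K$ requires the normal cone $N_K(x)$ to be generated by $N_C(x)$ and the subgradients of the active constraints. It is the condition under which every continuous convex function minimized over $K$ at $x$ has finitely supported Lagrange multipliers.

Following the semi-infinite theory of Li, Nahak, and Singer [12], Li and Ng [6] asked when the following implication is valid:

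$$
\text{all finite subsystems satisfy the BCQ}\ \Longrightarrow\ \text{(1.1) satisfies the BCQ}. \tag{$*$}
$$

Their answer [6, Theorem 3.10], for continuous $g_i$, is that $(*)$ holds under three assumptions:

- $I$ is a compact metric space and $i\mapsto g_i(y)$ is continuous for every $y$;
- $l:=\dim C<\infty$;
- every subsystem of at most $l$ inequalities has a Slater point.

Their Examples 3.2–3.4 show that continuity, finite dimensionality, and the Slater condition cannot simply be omitted.

The theorem was carried over to families of convex sets, under interior-point conditions, by Li and Ng [7] and by Li, Ng, and Pong [8]. Li, Zhao, and Hu [11] and Li, Ng, Yao, and Zhao [10] derived the Farkas–Minkowski property and the BCQ from relaxed Slater type conditions. The latter paper treats extended-real-valued functions and dispenses with continuity of the sup-function. Other work characterizes the BCQ and related properties through epigraphs of conjugates [4, 5, 9], or describes $N_K(x)$ by limiting formulas [2]. To our knowledge, the existing theorems that pass from subsystems to the full system by compactness of $I$ all rely on a Slater or interior-point assumption.

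We take a different route. Call a subsystem *sequential* if its indices are the terms and the limit of one convergent sequence. Our main result, Theorem 3.1, states that for a compact metric index set

$$
\text{all sequential subsystems satisfy the BCQ at }x\ \Longrightarrow\ \text{(1.1) satisfies the BCQ at }x \tag{$**$}
$$

in each of the following two settings.

1. The set $C$ is separable, $K$ contains a ball of finite codimension relative to $C$, and the constraints depend on $i$ in a Borel way. No inequality has to be strictly satisfiable. The two geometric assumptions are automatic if $\dim C<\infty$.
2. The family is upper semicontinuous in $i$ and has a Slater point interior to $K$ relative to $C$. There is no restriction on $X$ or on the dimension of $N_K(x)$.

The hypotheses of [6, Theorem 3.10] are inherited by closed subsets of $I$, so they imply the premise of $(**)$. That premise is strictly weaker (Example 3.1). Infinite test subsystems cannot be avoided (Example 3.2), and the ball of finite codimension cannot be dropped (Example 3.3).

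The main difficulty in infinite dimensions is that a normal to $K$ may be the barycenter of a nonatomic measure on the constraints, and Carathéodory's theorem is no longer available. We choose a representation with minimal support. If this support is infinite, a random selection produces a sequential subsystem that violates the BCQ.

Section 2 contains the definitions and a reduction to solution sets with interior points. The main theorem is proved in section 3. Section 4 treats finite dimensional $C$. There we characterize the BCQ for arbitrary index sets and return to $(*)$, replacing the Slater hypothesis of [6] by a condition at the accumulation points of $I$. This condition is also necessary if the BCQ is to survive the addition of inactive constraints. Section 5 gives applications to multiplier rules and to the subdifferential of a supremum.

## 2. Preliminaries and a reduction

The closed unit ball of a normed space $Y$ is $\mathbb B_Y$. Cones contain the origin, and $\operatorname{cone}$ denotes the convex conic hull. Topological notions in dual spaces refer to the weak\* topology unless the norm is mentioned. For a convex set $A$ containing $x$, put $N_A(x)=\{v:\langle v,y-x\rangle\le0\text{ for all }y\in A\}$. Let $Z$ be the closed linear span of $C-C$.

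Fix $x\in K$. For $E\subseteq I$ write

$$
K_E=\{y\in C:g_i(y)\le0\text{ for all }i\in E\},\qquad N(E)=N_{K_E}(x),
$$

$$
Q(E)=N_C(x)+\operatorname{cone}\bigcup\{\partial g_i(x):i\in E,\ g_i(x)=0\}.
$$

Then $Q(E)\subseteq N(E)$, and $Q(E)$ is the union of the cones $Q(J)$ over finite $J\subseteq E$.

**Definition 2.1.** The subsystem indexed by $E$ satisfies the *BCQ at $x$* (relative to $C$) if $N(E)=Q(E)$.

In the setting of [6], where the sup-function is continuous, this is equivalent to the definition used there. For indicator functions of closed convex sets it is the strong conical hull intersection property (strong CHIP).

**Definition 2.2.** (a) A subset of a compact metric space is *sequential* if it consists of the terms and the limit of a convergent sequence. Finite sets count as sequential.

(b) The set $K$ is *finitely solid in $C$* if $y_0+\delta\mathbb B_Y\subseteq K$ for some point $y_0$, some $\delta>0$, and some closed subspace $Y$ of finite codimension in $Z$.

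The union of a sequential set and a finite set is sequential. Property (b) always holds when $\dim C<\infty$, with $Y=\{0\}$. It corresponds to the compactly epi-Lipschitzian property of convex sets studied in [1].

For a finite $J\subseteq I$ and a sequence $(i_n)$ in $I$, let

$$
K(J;(i_n))=\{y\in K_J:\ g_{i_n}(y)\le0\text{ for all sufficiently large }n\}.
$$

This is a convex set containing $K$.

**Definition 2.3.** The system satisfies the *tail condition at $x$* if, for every finite $J\subseteq I$, every sequence in $I$ has a subsequence $(i_n)$ with $N_{K(J;(i_n))}(x)\subseteq Q(I)$.

If $I$ is a compact metric space and $N(\sigma)\subseteq Q(I)$ for every sequential $\sigma$, then the tail condition holds. Indeed, take a subsequence $i_n\to t$ and put $\sigma=J\cup\{t,i_1,i_2,\dots\}$. Then $K_\sigma\subseteq K(J;(i_n))$.

In the proofs we translate $x$ to the origin, so that $C\subseteq Z$. Since $Z^\perp\subseteq N_C(0)$, membership in $Q(E)$ or $N(E)$ depends only on the restriction of a functional to $Z$. We may therefore regard these cones as subsets of $Z^*$.

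We shall use the standard fact that the closed convex hull of a compact subset of a dual ball consists of the barycenters of the Radon probability measures on that subset [13, section 1]. The next proposition starts from the familiar decomposition of a cone into its lineality space and a pointed part; compare the closedness criterion of Duffin, Jeroslow, and Karlovitz [3].

**Proposition 2.4.** *Suppose that $C$ is separable, $K$ is finitely solid in $C$, and the tail condition holds at $x=0$. Then there are a finite set $J_0\subseteq I$, a closed subspace $M\subseteq Z$ containing $K_{J_0}$, and a compact set $\Lambda\subseteq M^*$ with the following properties:*

(i) *membership in $Q(I)$ depends only on the restriction to $M$;*

(ii) *$\Lambda\subseteq Q(I)|_M$ and $0\notin\overline{\operatorname{conv}}\,\Lambda$;*

(iii) *if $d\in M$ and $\langle v,d\rangle\le-2$ for all $v\in\Lambda$, then $s(d+\mathbb B_M)\subseteq K$ for some $s>0$.*

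*In particular, $K$ has nonempty interior in $M$.*

*Proof.* Write $Q=Q(I)\subseteq Z^*$ and $L=Q\cap(-Q)$. Let $y_0,\delta,Y$ be as in Definition 2.2. The elements of $L$ vanish on $K$, hence on $Y$, so $\dim L<\infty$. Consequently $L\subseteq Q(J_0)$ for some finite $J_0$.

Let $M$ be the annihilator of $L$ in $Z$. Then $K_{J_0}\subseteq M$, $Y\subseteq M$, and $M^\perp=L$. Since $Q+L=Q$, assertion (i) holds and the cone $Q|_M$ contains no line.

Put $A_i=K_{J_0\cup\{i\}}$ and

$$
\Lambda=\bigcap_{\varepsilon>0}\overline{\Big\{v\in M^*:\ \|v\|=1,\ \sup_{y\in A_i}\langle v,y\rangle\le\varepsilon\text{ for some }i\in I\Big\}}.
$$

This set is compact. As $\mathbb B_{M^*}$ is metrizable, $v\in\Lambda$ if and only if there are $v_n\in M^*$ and $i_n\in I$ such that

$$
v_n\to v,\qquad \|v_n\|=1,\qquad \sup_{y\in A_{i_n}}\langle v_n,y\rangle\to0. \tag{2.1}
$$

Given such sequences, pass to the subsequence provided by the tail condition with $J=J_0$. Every point of $K(J_0;(i_n))$ eventually lies in $A_{i_n}$, so $v$ is nonpositive on this set. Hence $v\in Q|_M$.

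Moreover, $v\ne0$. Otherwise (2.1) and $y_0+\delta\mathbb B_Y\subseteq A_{i_n}$ would give $\|v_n|_Y\|\to0$. The restrictions of $v_n$ to a finite dimensional complement of $Y$ in $M$ would also tend to zero in norm. This contradicts $\|v_n\|=1$.

Suppose that $0\in\overline{\operatorname{conv}}\,\Lambda$, and let $\mu$ be a Radon probability measure on $\Lambda$ with barycenter $0$. For $y\in K$, the continuous function $v\mapsto\langle v,y\rangle$ is nonpositive on $\Lambda$ and has integral zero. It therefore vanishes on $\operatorname{supp}\mu$. Thus $\operatorname{supp}\mu$ lies in the finite dimensional annihilator of $Y$, and $0\in\operatorname{conv}(\operatorname{supp}\mu)$. But $0$ cannot be a convex combination of nonzero elements of $Q|_M$, because this cone contains no line. This proves (ii).

If (iii) fails for $d$, there are $z_n\in\mathbb B_M$ and $i_n\in I$ with $n^{-1}(d+z_n)\notin A_{i_n}$. Separation gives unit functionals $v_n\in M^*$ with

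$$
0\le\sup_{y\in A_{i_n}}\langle v_n,y\rangle\le n^{-1}\langle v_n,d+z_n\rangle .
$$

A cluster point $v$ of $(v_n)$ belongs to $\Lambda$ and satisfies $\langle v,d\rangle\ge-1$, a contradiction.

Finally, (ii) and separation provide a vector $d$ to which (iii) applies. If $\Lambda=\emptyset$, take $d=0$. $\square$

## 3. Sequential subsystems and the BCQ

Throughout this section $I$ is a compact metric space with metric $\rho$.

**Theorem 3.1.** *Let $x\in K$, and assume one of the following:*

(a) *$C$ is separable, $K$ is finitely solid in $C$, and $\{i:g_i(y)\le0\}$ is a Borel set for every $y\in C$;*

(b) *$i\mapsto g_i(y)$ is upper semicontinuous for every $y\in C$, and there are $\bar y$ and $\delta>0$ such that $\bar y+\delta\mathbb B_Z\subseteq K$ and $g_i(\bar y)<0$ for all $i\in I$.*

*If every sequential subsystem satisfies the BCQ at $x$, then so does (1.1).*

When the sup-function is continuous, the condition on $\bar y$ in (b) is satisfied by any Slater point that is interior to $C$ in its closed affine hull.

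We prepare the proof with four lemmas in the following geometric setting. Let $M$ be a Banach space. Let $A_i$ $(i\in I)$ be closed convex subsets of $M$, all containing $0$ and a common ball $\bar y+\delta\mathbb B_M$. Put

$$
A_E=\bigcap_{i\in E}A_i,\qquad \mathcal N(E)=N_{A_E}(0),\qquad
\mathcal N_f(E)=\bigcup\{\mathcal N(J):J\subseteq E\text{ finite}\}.
$$

The standing assumption in Lemmas 3.2–3.5 is

$$
\mathcal N(\sigma)=\mathcal N_f(\sigma)\quad\text{for every sequential }\sigma\subseteq I. \tag{3.1}
$$

For $v\in\mathcal N(I)$ set $|v|=-\langle v,\bar y\rangle$. This quantity is additive, and $\delta\|v\|\le|v|$. Define

$$
P_i=\{v\in M^*:\langle v,y-\bar y\rangle\le1\text{ for all }y\in A_i\}\subseteq\delta^{-1}\mathbb B_{M^*}.
$$

For $E\subseteq I$, let $\Delta(E)$ be the closure of $\{(i,v):i\in E,\ v\in P_i\}$ in the compact space $I\times\delta^{-1}\mathbb B_{M^*}$, and put

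$$
\Gamma(E)=\{(t,v)\in\Delta(E):\langle v,\bar y\rangle=-1\}.
$$

We call a closed set $F\subseteq I$ *regular* if $\{(i,v):i\in F,\ v\in P_i\}$ is closed. For a closed subset $E$ of a regular set,

$$
\Gamma(E)=\{(i,v):i\in E,\ v\in\mathcal N(\{i\}),\ |v|=1\}. \tag{3.2}
$$

**Lemma 3.2.** *If $w\in\mathcal N(E)$ and $|w|=1$, then $w=\int v\,d\mu(t,v)$ for some Radon probability measure $\mu$ on $\Gamma(E)$.*

*Proof.* We have $\langle w,y-\bar y\rangle\le1$ on $A_E$. By the bipolar theorem, $w\in\overline{\operatorname{conv}}\bigcup_{i\in E}P_i$. The integrals $\int v\,d\mu$ over Radon probability measures on $\Delta(E)$ form a compact convex set containing these $P_i$, so $w$ is such an integral. Since $0\in A_i$ for all $i$, we have $\langle v,\bar y\rangle\ge-1$ on $\Delta(E)$. As $\langle w,\bar y\rangle=-1$, the measure is concentrated on $\Gamma(E)$. $\square$

The next lemma is the central step. Its sampling argument plays the role that Rosenthal's disjointification lemma [14] often plays in Banach space theory.

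**Lemma 3.3.** *If $F$ is regular, then $\mathcal N(F)=\mathcal N_f(F)$.*

*Proof.* Let $w\in\mathcal N(F)$ with $|w|=1$.

*Step 1: a minimal support.* For closed $E\subseteq F$, consider the Radon probability measures on $\Gamma(F)$ that represent $w$ and have support in $\Gamma(E)$. They form a compact set. By Lemma 3.2 and (3.2), this set is nonempty exactly when $w\in\mathcal N(E)$.

For a chain of closed sets $E$ with this property, compactness yields a common representing measure. Its support lies over the intersection of the chain. Zorn's lemma therefore gives a minimal closed set $F_0\subseteq F$ with $w\in\mathcal N(F_0)$. It suffices to prove that $F_0$ is finite.

Suppose instead that $F_0$ has an accumulation point $t$. Choose pairwise disjoint, nonempty, relatively open sets $U_n\subseteq F_0\setminus\{t\}$ with $\sup_{i\in U_n}\rho(i,t)\to0$. By minimality there are points

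$$
y_n\in A_{F_0\setminus U_n}\quad\text{with}\quad\langle w,y_n\rangle>0. \tag{3.3}
$$

Let $\mu$ represent $w$ on $\Gamma(F_0)$, and put $f_n(i,v)=\langle v,y_n\rangle$. By (3.2), the set $W_n=\{f_n>0\}\subseteq\Gamma(F_0)$ lies over $U_n$. Hence the $W_n$ are pairwise disjoint. By (3.3),

$$
p_n:=\int f_n^+\,d\mu>\int f_n^-\,d\mu. \tag{3.4}
$$

*Step 2: a random sequence.* Choose independent random elements $\xi_n=(i_n,v_n)\in W_n$ with laws $p_n^{-1}f_n^+\,d\mu$. Independently of these and of each other, choose $\theta_n\in\{0,1\}$ with equal probabilities. Set

$$
\lambda_n=\theta_n\,\frac{p_n}{f_n(\xi_n)}.
$$

For every nonnegative Borel function $h$,

$$
\mathbb E[\lambda_nh(\xi_n)]=\frac12\int_{W_n}h\,d\mu. \tag{3.5}
$$

Taking $h=1$ shows that $\sum_n\lambda_n<\infty$ almost surely. So $u=\sum_n\lambda_nv_n$ converges in norm almost surely. Since $f_n\le0$ on $W_j$ for $j\neq n$,

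$$
\langle u,y_n\rangle=\theta_np_n-R_n,\qquad R_n:=\sum_{j\ne n}\lambda_jf_n^-(\xi_j).
$$

By (3.4), (3.5), and disjointness, $\mathbb E R_n\le p_n/2$. Markov's inequality gives $\mathbb P(R_n<p_n)\ge1/2$. As $R_n$ is independent of $\theta_n$,

$$
\mathbb P(\langle u,y_n\rangle>0)\ge\tfrac14\qquad\text{for every }n.
$$

The upper limit of these events also has probability at least $1/4$. Fix an outcome for which the series converges and $\langle u,y_n\rangle>0$ for infinitely many $n$.

*Step 3: the contradiction.* The set $\sigma=\{t,i_1,i_2,\dots\}$ is sequential, and $u\in\mathcal N(\sigma)$. By (3.1), $u\in\mathcal N(J)$ for some finite $J\subseteq\sigma$. For all large $n$ we have $J\subseteq F_0\setminus U_n$. Then $y_n\in A_J$ and $\langle u,y_n\rangle\le0$, contrary to the choice of the outcome. $\square$

Without a Slater point, $I$ need not be regular. We shall decompose a normal into countably many pieces carried by regular sets. The following gliding hump argument allows us to add the pieces up.

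**Lemma 3.4.** *If $v_j\in\mathcal N_f(I)$ and $\sum_j|v_j|<\infty$, then $w:=\sum_jv_j\in\mathcal N_f(I)$.*

*Proof.* Since the $A_i$ have a common interior point, $\mathcal N(J)=\sum_{i\in J}\mathcal N(\{i\})$ for finite $J$. After splitting terms and deleting zeros, we may assume that the series is infinite and $0\ne v_j\in\mathcal N(\{i_j\})$. Put

$$
\hat v_j=v_j/|v_j|,\qquad q_m=v_1+\dots+v_m,\qquad J_m=\{i_1,\dots,i_m\}.
$$

We claim that for each $t\in I$ there is $m$ such that

$$
mq_m+\hat v_j\in\mathcal N(J_m\cup\{t\})\quad\text{whenever }\rho(i_j,t)<1/m. \tag{3.6}
$$

Suppose this fails at $t$. For every $m$ there are then $j(m)$ and $z_m\in A_{J_m\cup\{t\}}$ with

$$
\rho(i_{j(m)},t)<1/m,\qquad \beta_m:=\langle mq_m+\hat v_{j(m)},z_m\rangle>0.
$$

Necessarily $j(m)>m$. Recursively choose first $\lambda_n\in(0,2^{-n}]$ and then an integer $m_n$ so that, for all $k<n$,

$$
\delta^{-1}\lambda_n\|z_{m_k}\|\le2^{-n}\lambda_k\beta_{m_k},\qquad
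m_n\ge j(m_k),\qquad
\lambda_nm_n\ge\frac{\lambda_k}{|v_{j(m_k)}|}. \tag{3.7}
$$

Both $m_n$ and $j(m_n)$ are strictly increasing. Let $u=\sum_k\lambda_k\hat v_{j(m_k)}$.

We have $\langle v_j,z_{m_n}\rangle\le0$ for $j\le m_n$. Hence the last two conditions in (3.7) give

$$
\sum_{k<n}\lambda_k\langle\hat v_{j(m_k)},z_{m_n}\rangle\ge\lambda_nm_n\langle q_{m_n},z_{m_n}\rangle.
$$

By the first condition, the terms with $k>n$ contribute at most $\lambda_n\beta_{m_n}/2$ in absolute value. Therefore

$$
\langle u,z_{m_n}\rangle\ge\tfrac12\lambda_n\beta_{m_n}>0\qquad\text{for all }n.
$$

Now $u\in\mathcal N(\sigma)$ for the sequential set $\sigma=\{t\}\cup\{i_{j(m_n)}:n\ge1\}$. Every finite subset of $\sigma$ lies in $J_{m_n}\cup\{t\}$ for large $n$, so $u\notin\mathcal N_f(\sigma)$. This contradicts (3.1) and proves the claim.

Cover $I$ by finitely many of the balls occurring in (3.6). Let $T$ be the set of their centers and $m$ the largest of the associated integers. Since $mq_m-kq_k\in\mathcal N(J_m)$ for $k\le m$, we obtain

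$$
mq_m+\hat v_j\in\mathcal N(J_m\cup T)\qquad\text{for all }j.
$$

Choose $p\ge m$ with $\tau:=\sum_{j>p}|v_j|\le1/m$. Then

$$
w=(q_p-\tau mq_m)+\sum_{j>p}|v_j|\,(mq_m+\hat v_j).
$$

The first term belongs to $\mathcal N(J_p)$, and the second to the closed cone $\mathcal N(J_m\cup T)$. Thus $w\in\mathcal N(J_p\cup T)$. $\square$

**Lemma 3.5.** *If $M$ is separable and $\{i:y\in A_i\}$ is a Borel set for every $y\in M$, then $\mathcal N(I)=\mathcal N_f(I)$.*

*Proof.* Let $w\in\mathcal N(I)$ with $|w|=1$. The open sets $M\setminus A_i$ cover $M\setminus A_I$. By the Lindelöf property, $A_{I_0}=A_I$ for a countable $I_0\subseteq I$. Let $\mu$ represent $w$ on $\Gamma(I_0)$, and let $\nu$ be its projection to $I$.

Each $(t,v)\in\Gamma(I_0)$ is the limit of a sequence $(i_n,v_n)$ with $i_n\in I_0$ and $v_n\in P_{i_n}$. Then $v\in\mathcal N(\{t,i_1,i_2,\dots\})$, so (3.1) gives

$$
v\in\mathcal N(J\cup\{t\})\quad\text{for some finite }J\subseteq I_0. \tag{3.8}
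$$

Let $(y_k)$ be dense in $M$. Define the Borel map $\varphi:I\to\{0,1\}^{\mathbb N}$ by letting $\varphi(i)_k=1$ exactly when $y_k\in A_i$. Lusin's theorem provides compact sets $F_1\subseteq F_2\subseteq\cdots$ such that $\nu(F_m)\to1$ and each $\varphi|_{F_m}$ is continuous. Adding finitely many points to each $F_m$ preserves these properties, so we may assume $I_0\subseteq\bigcup_mF_m$.

Each $F_m$ is regular. To see this, let $i_n\to i$ in $F_m$ and $P_{i_n}\ni v_n\to v$. If $y_k\in A_i$, then $y_k\in A_{i_n}$ for large $n$, whence $\langle v,y_k-\bar y\rangle\le1$. Such points $y_k$ are dense in $A_i$, because $A_i$ is convex and has an interior point. Hence $v\in P_i$.

The sets $\Omega_m=\{(t,v)\in\Gamma(I_0):v\in\mathcal N(F_m)\}$ are closed and increasing. By (3.8), their union has full measure. With $\Omega_0=\emptyset$, define the weak\* integrals

$$
w_m=\int_{\Omega_m\setminus\Omega_{m-1}}v\,d\mu .
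$$

Then $w_m\in\mathcal N(F_m)$, $\sum_m|w_m|=1$, and $w=\sum_mw_m$. By Lemma 3.3, $w_m\in\mathcal N_f(I)$. Lemma 3.4 completes the proof. $\square$

*Proof of Theorem 3.1.* Assume $x=0$. In case (a) the tail condition holds, and we take $J_0$ and $M$ from Proposition 2.4. In case (b) take $J_0=\emptyset$ and $M=Z$. In both cases the sets $A_i=K_{J_0\cup\{i\}}\subseteq M$ contain $0$ and a common ball of $M$.

We verify (3.1). Let $\sigma\ne\emptyset$ be sequential and $v\in\mathcal N(\sigma)$. A continuous extension of $v$ to $X$ belongs to $N(J_0\cup\sigma)=Q(J_0\cup\sigma)$. It therefore belongs to $N(J_0\cup J)$ for some finite nonempty $J\subseteq\sigma$, and so $v\in\mathcal N(J)$.

In case (a), Lemma 3.5 now gives $\mathcal N(I)=\mathcal N_f(I)$.

In case (b), we show that $I$ is regular. Let $(i_\alpha,v_\alpha)\to(i,v)$ be a net with $v_\alpha\in P_{i_\alpha}$, and let $y\in A_i$. For $0<s<1$, the point $y_s=(1-s)y+s\bar y$ satisfies $g_i(y_s)<0$. By upper semicontinuity, $y_s\in A_{i_\alpha}$ eventually, so $\langle v,y_s-\bar y\rangle\le1$. Letting $s\downarrow0$ yields $v\in P_i$. Lemma 3.3 thus gives $\mathcal N(I)=\mathcal N_f(I)$ in this case too.

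Finally, let $w\in N(I)$. Then $w|_M\in\mathcal N(J)$ for some finite nonempty $J$. Hence

$$
w\in N(J_0\cup J)=Q(J_0\cup J)\subseteq Q(I).\qquad\square
$$

Conditions (a) and (b) are inherited by closed subsets of $I$. This gives an equivalence.

**Corollary 3.6.** *Under (a) or (b) of Theorem 3.1, all subsystems with closed index sets satisfy the BCQ at $x$ if and only if all sequential subsystems do.*

**Remark 3.1.** Case (a) covers indicator functions. It therefore gives the same test for the strong CHIP of $\{C,C_i:i\in I\}$, where the $C_i$ are closed and convex, $C$ is separable, the intersection is finitely solid in $C$, and $\{i:y\in C_i\}$ is Borel for $y\in C$. We do not know whether separability can be removed from (a).

**Example 3.1.** Let $X=C=\mathbb R^2\times\mathbb R$, let $I$ be the unit circle of $\mathbb R^2$, and put

$$
g_a(y,s)=|s|+\max\{\langle a,y\rangle-1,0\}.
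$$

No inequality is strictly satisfied at any point, and $K=\mathbb B_{\mathbb R^2}\times\{0\}$. Let $\sigma\neq\emptyset$ be sequential and $x=(y,0)\in K$. If $y\notin\sigma$, then $N(\sigma)=Q(\sigma)=\{0\}\times\mathbb R$. If $y\in\sigma$, then $N(\sigma)=Q(\sigma)=\mathbb R_+y\times\mathbb R$. So Theorem 3.1(a) applies, although even the one-element subsystems fail the Slater condition.

**Example 3.2.** Let $i_n\to t$ be any convergent sequence of distinct points of $I\setminus\{t\}$. On $X=C=\mathbb R$ put

$$
g_{i_n}(y)=n^{-1}\max\{y-n^{-1},0\},
$$

and let $g_i=0$ for all other $i$. The family is upper semicontinuous in $i$. At $x=0$ we have $Q(E)=\{0\}$ for every $E$, whereas $N(E)=\mathbb R_+$ exactly when $E$ contains infinitely many $i_n$. Thus any collection of test subsystems that can replace the sequential ones in Theorem 3.1 must have a member containing infinitely many terms of this sequence.

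**Example 3.3.** Let $X=C=\mathbb R\times\ell^2$. Let $I$ consist of two disjoint convergent sequences $(\pm,n)\to(\pm,\infty)$, and put

$$
g_{\pm,n}(s,y)=n^{-2}\,(s\pm ny_n-n^{-1}),\qquad g_{\pm,\infty}=0.
$$

These functions are affine, equi-Lipschitz, and continuous in the index. At $x=0$ we have $Q(I)=\{0\}$. Adding the two inequalities with index $n$ gives $s\le1/n$. Hence $(1,0)\in N(I)$, and the BCQ fails.

Let $\sigma$ be sequential. By symmetry, assume that it contains no index $(-,n)$ with $p<n<\infty$, for some integer $p\geq1$. Then $K_\sigma$ contains $(-1,0)$ and all the points $(0,\pm n^{-2}e_n)$. It also contains $(1/p,y)$, where $y_n=0$ for $n\le p$ and $y_n=-1/(pn)$ for $n>p$. It follows that $N(\sigma)=\{0\}$, so every sequential subsystem satisfies the BCQ at $0$. Finite solidity therefore cannot be dropped from (a).

## 4. Finite dimensional base sets and finite subsystems

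When $\dim C<\infty$, measurability is unnecessary. Moreover, the normals of a test subsystem may be expressed through any constraints of the full system, which makes the test necessary as well as sufficient.

**Theorem 4.1.** *Let $\dim C<\infty$, let $I$ be arbitrary, and let $x\in K$. Then (1.1) satisfies the BCQ at $x$ if and only if it satisfies the tail condition at $x$. If $I$ is a compact metric space, these properties are also equivalent to*

$$
N(\sigma)\subseteq Q(I)\quad\text{for every sequential }\sigma\subseteq I. \tag{4.1}
$$

*Proof.* The BCQ implies the tail condition and (4.1), because all the sets involved contain $K$. We saw in section 2 that (4.1) implies the tail condition.

Assume the tail condition and $x=0$, and take $M,\Lambda$ from Proposition 2.4. Since $\dim M<\infty$, the set $\operatorname{conv}\Lambda$ is compact. It does not contain $0$, so $\operatorname{cone}\Lambda$ is closed. Choose $d_0\in M$ with $\langle v,d_0\rangle\le-2$ on $\Lambda$.

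Suppose that $w\in N(I)$ and $w|_M\notin\operatorname{cone}\Lambda$. There is $d_1\in M$ with $\langle w,d_1\rangle>0$ and $\langle v,d_1\rangle\le0$ on $\Lambda$. For large $r>0$, the vector $d=d_0+rd_1$ satisfies $\langle w,d\rangle>0$. But Proposition 2.4(iii) gives $sd\in K$ for some $s>0$, a contradiction. Thus $w|_M\in\operatorname{cone}\Lambda\subseteq Q(I)|_M$, and $w\in Q(I)$. $\square$

We now return to $(*)$. For the rest of this section, $l=\dim C<\infty$, $I$ is a compact metric space, the $g_i$ are real-valued and continuous, and $i\mapsto g_i(y)$ is upper semicontinuous for each $y$.

Let $I_*\subseteq I$ contain all accumulation points of $I$. An *inactive enlargement at $x$* is a system of the same kind with these properties: its index space contains $I$ as a subspace, all its accumulation points lie in $I_*$, and it consists of the original constraints together with constraints strictly satisfied at $x$. The original system is one such enlargement.

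**Theorem 4.2.** *Suppose that every finite subsystem satisfies the BCQ at $x\in K$. The following statements are equivalent:*

(i) *every inactive enlargement at $x$ satisfies the BCQ at $x$;*

(ii) *either $Q(I)=X^*$, or for every $t\in I_*$ and every finite $J\subseteq I$ there is $y\in K_J$ with $g_t(y)<0$.*

*Proof.* (ii)⇒(i). Adding finitely many inactive constraints does not change $K_J$ near $x$. Thus an inactive enlargement has the same cone $Q(I)$, and its finite subsystems satisfy the BCQ at $x$. It also inherits (ii), because $y$ may be moved toward $x$ along a segment. So it is enough to treat the original system, and we may assume the second alternative in (ii).

We check the tail condition. Fix a finite $J$ and a sequence in $I$. If the sequence has a constant subsequence with value $t$, the corresponding set $K(J;(i_n))$ is $K_{J\cup\{t\}}$. Otherwise it has a subsequence $i_n\to t\in I_*$. Upper semicontinuity then gives

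$$
K(J;(i_n))\supseteq\{y\in K_J:g_t(y)<0\}.
$$

The set on the right is nonempty, hence dense in $K_{J\cup\{t\}}$ by convexity. In either case,

$$
N_{K(J;(i_n))}(x)\subseteq N(J\cup\{t\})\subseteq Q(I).
$$

Theorem 4.1 now gives the BCQ.

(i)⇒(ii). Suppose $g_t\ge0$ on $K_J$ for some $t\in I_*$ and some finite $J$. Adjoin a sequence of isolated indices converging to $t$, with constraints

$$
g_t(y)+n^{-1}\big(\|y-x\|-n^{-1}\big)\le0,\qquad n\ge1.
$$

This is an inactive enlargement, and its solution set is $\{x\}$. Its BCQ at $x$ says that $Q(I)=X^*$. $\square$

**Corollary 4.3.** *Suppose that every finite subsystem satisfies the BCQ at $x\in K$. Suppose also that, for every accumulation point $t$ of $I$ and every $J\subseteq I$ with $|J|\le l-1$, there is $y\in K_J$ with $g_t(y)<0$. Then (1.1) satisfies the BCQ at $x$.*

*Proof.* We may assume $l\ge1$. Let $I_*$ be the set of accumulation points. We verify (ii) of Theorem 4.2.

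Suppose $g_t\ge0$ on $K_J$, with $t\in I_*$ and $J$ finite. Then $g_t(x)=0$, and $x$ minimizes $g_t$ on $K_J$. So there is $u\in\partial g_t(x)$ with $-u\in N(J)=Q(J)$.

By Carathéodory's theorem for cones, $-u|_Z$ is a positive combination of linearly independent elements of $Z^*$. Each of them is the restriction of an element of $N_C(x)$ or of a subgradient of an active constraint. Let $J'$ be the set of constraint indices used. Then

$$
g_t(y)\ge\langle u,y-x\rangle\ge0\qquad\text{for all }y\in K_{J'},
$$

so $|J'|\ge l$ by hypothesis. The independent elements therefore form a basis of $Z^*$. Each lies in $Q(I)|_Z$. So does its negative, as one sees by rearranging the combination and using $u\in Q(I)$. Hence $Q(I)|_Z=Z^*$, that is, $Q(I)=X^*$. $\square$

**Remark 4.1.** Corollary 4.3 contains [6, Theorem 3.10], since a Slater point for $J\cup\{t\}$ can serve as $y$. In the corollary, continuity in $i$ is weakened to upper semicontinuity, the BCQ for finite subsystems is required only at $x$, and no constraint with an isolated index has to be strictly satisfiable.

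## 5. Multiplier rules and the PLV property

In this section $I$ is a compact metric space. Theorem 3.1 shows that a failure of the multiplier rule can always be detected by a linear objective and one convergent sequence of constraints.

**Theorem 5.1.** *Let $x\in K$, and assume (a) or (b) of Theorem 3.1. The following statements are equivalent:*

(i) *for every closed $E\subseteq I$ and every continuous convex $f:X\to\mathbb R$ minimized over $K_E$ at $x$, there are a finite set $J\subseteq\{i\in E:g_i(x)=0\}$ and numbers $\lambda_i>0$ such that*

$$
0\in\partial f(x)+N_C(x)+\sum_{i\in J}\lambda_i\,\partial g_i(x);
$$

(ii) *the same holds for sequential $E$ and continuous linear $f$.*

*Proof.* Only (ii)⇒(i) needs proof. Taking $f=-v$ with $v\in N(\sigma)$, we see that (ii) gives the BCQ at $x$ for every sequential $\sigma$. By Corollary 3.6, $N(E)=Q(E)$ for every closed $E$. Now apply the optimality condition $0\in\partial f(x)+N(E)$. $\square$

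Our last result concerns the Pshenichnyi–Levin–Valadier (PLV) property of [12]. In [6, Theorem 2.5(ii)] it is obtained when $X$ is finite dimensional or the active set is finite. Both cases satisfy the hypothesis below.

**Theorem 5.2.** *Let the $g_i$ be real-valued and continuous, and let $i\mapsto g_i(y)$ be upper semicontinuous for every $y\in X$. Put $G=\sup_ig_i$ and $I(x)=\{i:g_i(x)=G(x)\}$, where $x\in X$. If $\operatorname{conv}\bigcup_{i\in\sigma}\partial g_i(x)$ is weak\* closed for every sequential $\sigma\subseteq I(x)$, then*

$$
\partial G(x)=\operatorname{conv}\bigcup_{i\in I(x)}\partial g_i(x).
$$

*Proof.* The set $I(x)$ is nonempty and compact. For nonempty closed $E\subseteq I$, the function $G_E=\sup_{i\in E}g_i$ is finite, lower semicontinuous, and convex, hence continuous. For such $E\subseteq I(x)$, write $D(E)=\operatorname{conv}\bigcup_{i\in E}\partial g_i(x)$. Valadier's formula [6, Theorem 2.5(i)] gives $\partial G_E(x)=\overline{D(E)}$ and $\partial G(x)=\overline{D(I(x))}$.

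Consider the system $g_i(y)-s\le0$, $i\in I(x)$, on $X\times\mathbb R$. It satisfies (b) of Theorem 3.1, with Slater point $(x,G(x)+1)$. At the point $(x,G(x))$,

$$
N(E)=\mathbb R_+\big(\overline{D(E)}\times\{-1\}\big),\qquad
Q(E)=\mathbb R_+\big(D(E)\times\{-1\}\big).
$$

Thus the BCQ for $E$ is equivalent to closedness of $D(E)$. Theorem 3.1 shows that $D(I(x))$ is closed. $\square$
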